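# Reversible Polynomial Quantile Surfaces: Density, Classification, and a Sharp Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamimura and Pham (2026) proved that low-rank quantile surface (LRQS) causal models are generically identifiable. For a fixed nondegenerate mechanism and a prescribed reverse basis of size $L$, the exceptional cause densities depend locally on at most $2L+3$ parameters. We determine how far this can be improved for the polynomial basis $u,\dots,u^L$. Apart from a countable label, the count drops to two for all $L$ simultaneously, and two is optimal. Nevertheless, the exceptional joint laws are dense when the degree is unrestricted. Every smooth positive density on the closed square is a $C^\infty$ limit of analytic, nondegenerate densities that satisfy the model exactly in both directions. We classify the exceptional laws with continuous positive density on a rectangle, and show that they arise from the surfaces $z_1z_2=f(s)$. Finally, for a free reverse basis with two components, we give an analytic mechanism with an infinite-dimensional family of exceptional cause densities, each continuous and positive outside a discrete set.

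## 1 Introduction

A restricted model can orient a pair of variables only if their joint law fails to satisfy it in the opposite direction. For classical models, the laws that satisfy it both ways are very special. Hoyer et al. (2009) confine the exceptional cause log-densities of an additive noise mechanism to three dimensions. Zhang and Hyvärinen (2009) reduce the smooth non-identifiable post-nonlinear models to a table of five cases.

Kamimura and Pham (2026), henceforth KP, introduce a much larger class. Their LRQS model requires

$$h\bigl(Q_{Y\mid X=x}(u)\bigr)=a(x)+\sum_{k=1}^{K}b_k(x)q_k(u) \tag{1}$$

for an unknown increasing $h$. They fix the mechanism and show that exceptional cause densities belong, on some interval, to a finite-parameter family. The number of parameters is at most $2L+3$ for a prescribed reverse basis of size $L$, and at most nine for a free basis of size one.

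These upper bounds leave several questions open. Must the count grow with $L$? Can the exceptional laws be listed? Is a typical law separated from them? Can the local conclusion be made global? We answer the first three for the polynomial basis, and the last for a free basis of size two. The main observation is that a joint density defines an area-preserving map of the plane, and the model holds in both directions whenever this map is a polynomial automorphism.

The results are as follows.

- **Density.** Analytic nondegenerate laws with polynomial quantile surfaces in both directions are $C^\infty$-dense among smooth positive densities on the closed square. The degree may grow with the accuracy (Theorem 1).
- **Classification.** We describe all such two-way laws with continuous positive density on a rectangle and $C^1$ transformations with positive derivative. Their least forward and reverse degrees are always equal (Theorem 2).
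- **Sharp count.** For polynomial reverse bases and any locally regular, nondegenerate mechanism, $2L+3$ can be replaced by two parameters and a countable label. One parameter is a normalizing constant, and the other cannot be removed (Theorem 3).
- **No global bound for two free components.** An analytic mechanism with $K=2$ has an infinite-dimensional family of continuous exceptional cause densities at $L=2$. These densities have isolated zeros (Theorem 4).

## 2 Related work

The closest results are those of KP and of Chen et al. (2026). The latter obtain a dimension bound $k+2$ when the quantile partial effect lies in a prescribed span of $k$ functions. Immer et al. (2023) derive a differential equation for reversible location-scale models, and Xia et al. (2026) ask for a classification in that setting. To our knowledge, no density theorem, classification or matching lower bound has been published for LRQS. Describing the joint laws whose two conditionals lie in given families is the subject of conditional specification (Arnold et al., 1999).

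We use two substantial ideas from other fields. The approximation of area-preserving maps by polynomial ones is due to Turaev (2003), and is related to the method of Andersén and Lempert (1992). The description of locally nilpotent derivations on the Danielewski surfaces $z_1z_2=f(s)$ is due to Daigle (2003, 2004). Intrinsic characterizations of these surfaces (Bandman and Makar-Limanov, 2001; Daigle, 2008; Daigle and Kolhatkar, 2012) suggested Theorem 2, although we identify the surface by a direct argument.

## 3 The model

A law is *forward polynomial of degree at most $K$* if (1) holds with $q_k(u)=u^k$. It is *reverse polynomial of degree at most $L$* if the same holds for $Q_{X\mid Y=y}$, with $L$ components and a transformation $\tilde h$. We call it *reversible* if both properties hold for some $K$ and $L$.

Write $p$ for the joint density and $r(y\mid x)$ for the mechanism. A point is *nondegenerate* if $\partial_x\partial_y\log r\ne0$ there. KP's theorems require one nondegenerate point, with positivity and $C^3$ regularity nearby.

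The following assumption is in force for Proposition 1 and Theorem 2.

**Assumption 1.** The law is carried by an open rectangle $I\times J$, on which $p$ is continuous and positive with integrable slices. Transformations are $C^1$ with positive derivative.

**Proposition 1.** *A law is forward polynomial of degree at most $K$, with transformation $h$, if and only if for each $x$,*

$$h(y)=P_x(v(x,y)),\qquad \deg P_x\le K,$$

*where $P_x$ is a polynomial and $v(x,\cdot)$ is a primitive of $p(x,\cdot)$. The reverse statement uses a primitive $w(\cdot,y)$ of $p(\cdot,y)$.*

*Proof.* For fixed $x$, the function $F_{Y\mid X=x}$ is a nonconstant affine function of $v$. Polynomials of degree at most $K$ are preserved by affine substitutions. ∎

In particular, reversibility survives truncation to a smaller rectangle and monotone changes of either variable with continuous nonzero derivative.

## 4 Limits of identifiability

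**Main message.** With polynomial bases, a nondegenerate mechanism has very few exceptional marginals, however large the degree. Yet any smooth positive joint law can be made exceptional by an arbitrarily small perturbation.

### 4.1 Reversible laws are dense

**The key identity** is

$$dx\wedge dv=p\,dx\wedge dy=dw\wedge dy. \tag{2}$$

It says that the map $(x,v)\mapsto(w,y)$ preserves area.

**Theorem 1 (Density).**

*(a) Let $p$ be a positive $C^m$ density on $[0,1]^2$, and let $\varepsilon>0$. There is a positive real-analytic density $\tilde p$ with $\|p-\tilde p\|_{C^m}<\varepsilon$ that is reversible with $h=\tilde h=\mathrm{id}$. It is nondegenerate on a dense open set.*

*(b) Let $p$ be any joint density whose marginals are carried by open intervals, on which they are continuous and positive. Within any positive total variation distance of $p$, there is a reversible law with exactly the same two marginals.*

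*Proof sketch.* Approximate the map in (2) by a polynomial automorphism with Jacobian one. For the resulting density, $y$ is a polynomial in $v$ and $x$ is a polynomial in $w$. By Proposition 1, no boundary conditions need to be preserved. See Appendix A.1.

**Remark 1.** Piecewise constant densities also have finite rank in both directions, but they have no nondegenerate point. The laws in part (a) satisfy all of KP's assumptions.

### 4.2 Classification

For a nonconstant real polynomial $f$, set

$$S_f=\{(z_1,z_2,s):z_1z_2=f(s)\},\qquad \omega=\frac{dz_1\wedge ds}{z_1}.$$

Let $G_f$ be the group generated by the exchange $z_1\leftrightarrow z_2$ and the shears

$$(z_1,z_2,s)\mapsto\Bigl(z_1,\ \frac{f(s+z_1g(z_1))}{z_1},\ s+z_1g(z_1)\Bigr),\qquad g\in\mathbb R[z_1].$$

These are polynomial automorphisms of $S_f$, and they preserve $\omega$ up to sign.

**Definition 4.1.** A continuous positive density $p$ on a rectangle is a *Danielewski density* if there are a polynomial $f$, an element $\sigma\in G_f$, a constant $c$, and an analytic map $\iota$ from the rectangle to $S_f$ such that

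$$x=z_1\circ\iota,\qquad y=z_1\circ\sigma\circ\iota,\qquad p\,dx\wedge dy=c\,\iota^*\omega\quad(x\neq0).$$

Taking $\sigma$ to be the exchange gives $p\propto (f^{-1})'(xy)$. Taking $f(s)=s$ gives the plane, and the construction of Theorem 1.

**Theorem 2 (Classification).** *Under Assumption 1, a law is reversible if and only if it has a Danielewski density after monotone changes of the two variables with continuous nonzero derivatives. For such a law, the least forward degree equals the least reverse degree.*

*Proof sketch.* The density is algebraic, so it defines a finite cover of the $(x,y)$-plane. After a change of variables, generic horizontal and vertical lines lift to affine lines. This determines the cover's coordinate ring as a module, and a trace pairing then determines its defining equation. See Appendix A.2.

### 4.3 General $L$, polynomial basis: the sharp count

Here the forward mechanism need not be polynomial.

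**Theorem 3 (Sharp count).** *Let $r$ be positive, $C^2$ and nondegenerate throughout an open rectangle $I\times J$. Consider all cause densities that are continuous and positive on $I$ and give a reverse polynomial law, of any degree, with $\tilde h\in C^1(I)$ and $\tilde h'>0$.*

*(a) Up to constant factors, their restrictions to $I$ lie in the union of a countable set and at most one family*

$$\nu_0(x)\,|t(x)-\theta|^{-1-1/N},\qquad\theta\in\mathbb R.$$

*The countable set, the functions $\nu_0,t$ and the integer $N\ge2$ depend only on $r$ and the rectangle.*

*(b) The parameter $\theta$ cannot be removed for any $L\ge2$. On $(0,1)^2$, let $r(y\mid x)=(1+x+y)^{-1/2}/Z(x)$, where $Z$ is the normalizer. Every cause density proportional to $Z(x)(1+\theta x)^{-3/2}$, with $\theta>-1$, gives a reversible law with $K=L=2$.*

*Proof sketch.* Changing the cause density multiplies all algebraic branches of a reverse conditional density by the same factor. The ratios of the branches therefore depend only on the mechanism. Unless the quantile polynomial is a pure power, these ratios leave countably many transformations. For pure powers they leave a Möbius family. See Appendix A.3.

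**Remark 2.** Apply part (a) to all rectangles with rational corners. For the polynomial basis, this replaces KP's $2L+3$ parameters by $\theta$, a constant factor and a countable label. In part (b), truncating the cause distribution varies the constant factor independently of $\theta$.

### 4.4 $L=2$, free basis

**Theorem 4 (No global bound).** *Fix $\delta>0$ and consider the analytic mechanism*

$$r(y\mid x)=\frac{(2+\cos(\pi x/\delta)+y)^{-1/2}}{Z(x)},\qquad x\in\mathbb R,\ 0<y<1.$$

*It is forward polynomial of degree two, and nondegenerate whenever $x\notin\delta\mathbb Z$. For every positive probability vector $(m_j)_{j\in\mathbb Z}$, the continuous cause density*

$$p_X(x)\propto m_j\,|\sin(\pi x/\delta)|\,Z(x),\qquad j\delta\le x\le(j+1)\delta,$$

*gives a reverse LRQS representation with $L=2$, with a basis depending on $(m_j)$.*

*Proof sketch.* The cell containing $X$ is independent of $Y$. One basis function locates the cell, and another describes the dependence within every cell. See Appendix A.4.

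**Remark 3.** KP's assumptions hold at every point with $x\notin\delta\mathbb Z$. Under those assumptions, any extension of their free-basis theorem to $L=2$ must therefore remain local. Moreover, every cause law that charges all cells can be made exceptional by moving its mass a distance at most $\delta$.

## 5 Consequences for causal scoring

For a reversible law of least degree $N$, both of KP's population scores vanish when $K_{\rm fit}\ge N$. The examples in Theorems 3 and 4 do so at their default value $K_{\rm fit}=2$. By Theorem 2, preferring the direction of smaller polynomial degree cannot orient a reversible law satisfying Assumption 1.

Theorem 1 also limits procedures that may abstain. Suppose that a procedure using $n$ independent observations announces a direction with probability at most $\alpha$ under every analytic, nondegenerate, reversible law on the square. This probability is continuous in total variation, and those laws are dense among all densities on the square. The same bound therefore holds under every such density. A useful guarantee of this kind needs a further restriction, such as a bound on the rank.

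## 6 Limitations and conclusions

**Limitations.** Theorems 1–3 concern the polynomial basis. We do not determine the optimal count for other prescribed bases, or improve KP's bound of nine. Theorem 1 gives no rate for the degree and does not assert density at a fixed rank. The cause densities in Theorem 4 vanish on a lattice, so a global bound may still hold for everywhere smooth and positive densities.

**Conclusion.** For polynomial bases, KP's parameter count can be reduced to two and no further, and the exceptional laws on a rectangle have a complete description. Across all degrees these laws are dense, so generic identifiability cannot be strengthened to identifiability on an open set of smooth laws.

## A Theoretical details

### A.1 Proof of Theorem 1

The following lemma is a form of Turaev's theorem. We include the standard argument.

**Lemma 5.** *Let $(\Phi_t)_{0\le t\le1}$ be a smooth family of area-preserving diffeomorphisms of $\mathbb R^2$ with $\Phi_0=\mathrm{id}$. On any compact rectangle and for any $k$, the map $\Phi_1$ is a $C^k$ limit of polynomial automorphisms with Jacobian one.*

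*Proof.* The velocity field is divergence-free, so it has a smooth Hamiltonian $H(t,z)$. Choose a ball containing in its interior all trajectories from the rectangle. Approximate $H$ by a polynomial in $C^{k+2}$ on $[0,1]$ times this ball. By smooth dependence, this changes the time-one map arbitrarily little in $C^k$.

Powers of linear forms span the polynomials in $z$, so the new Hamiltonian is a finite sum $\sum_j c_j(t)\ell_j(z)^{n_j}$. The flow of $c\ell^n$ preserves $\ell$. It is therefore the shear

$$z\mapsto z+\tau cn\,\ell(z)^{n-1}(\nabla\ell)^\perp,$$

which is a polynomial automorphism with Jacobian one.

Freeze the coefficients on short time intervals and compose the corresponding shears. This is a consistent one-step scheme, so it converges uniformly by Gronwall's inequality. Its derivatives up to order $k$ obey the same scheme for the variational equations, and converge too. ∎

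*Part (a).* After a preliminary approximation, we may assume that $p$ is a positive polynomial with a nondegenerate point, and that $m\ge2$. Extend $p$ to a smooth positive function on $\mathbb R^2$ that equals one outside a compact set. Define

$$p_t=1-t+tp,\qquad v_t=\int_0^y p_t(x,y')\,dy',\qquad w_t=\int_0^x p_t(x',y)\,dx'.$$

The maps $A_t(x,y)=(x,v_t)$ and $B_t(x,y)=(w_t,y)$ are diffeomorphisms of $\mathbb R^2$, both with Jacobian $p_t$. Hence Lemma 5 applies to $\Phi_t=B_t\circ A_t^{-1}$.

Choose $M>\max_{[0,1]^2}v_1$. Let $\Psi=(\Psi^1,\Psi^2)$ be a polynomial automorphism with Jacobian one that is $C^{m+1}$-close to $\Phi_1$ on $[0,1]\times[-1,M]$. The second component of $\Phi_1$ has positive $v$-derivative, is negative at $v=-1$, and exceeds one at $v=M$. The same is then true of $\Psi^2$.

Thus $\Psi^2(x,\tilde v)=y$ defines an analytic function $\tilde v(x,y)$ on the square, and $\tilde v\to v_1$ in $C^{m+1}$ as $\Psi\to\Phi_1$. Put $\tilde p=\tilde v_y$ and $\tilde w=\Psi^1(x,\tilde v)$. Then

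$$\tilde w_x=\frac{\Psi^1_x\Psi^2_v-\Psi^1_v\Psi^2_x}{\Psi^2_v}=\frac1{\Psi^2_v}=\tilde p .$$

Now $y=\Psi^2(x,\tilde v)$ is polynomial in $\tilde v$. Also $x$, being the first component of $\Psi^{-1}(\tilde w,y)$, is polynomial in $\tilde w$. After normalization, $\tilde p$ is reversible by Proposition 1, and $\tilde p\to p$ in $C^m$. Since $m\ge2$, the nondegenerate point persists. Analyticity then gives a dense open set of such points.

*Part (b).* The bivariate Kantorovich polynomials of the copula density are nonnegative, have uniform marginals, and converge to it in $L^1$. Mixing with the uniform density gives a positive polynomial copula density $c$, arbitrarily close in $L^1$.

Approximate $c$ uniformly using part (a). The marginal densities of the approximations tend uniformly to one, so their copula densities tend uniformly to $c$. Attach the original marginals to these copulas. This is an increasing change of variables with continuous positive derivatives, so it preserves reversibility. The total variation distance to $p$ equals the distance between the copulas. ∎

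### A.2 Proof of Theorem 2

**Lemma 6.** *Let $k$ be a field of characteristic zero and let $P\in k[T]$ be nonconstant.*

*(i) Every field between $k(P)$ and $k(T)$ is $k(R)$ for a polynomial $R$ with $P\in k[R]$.*

*(ii) $k(P,P')=k(T)$.*

*Proof.* Part (i) is the polynomial form of Lüroth's theorem. For (ii), write $k(P,P')=k(R)$ and $P=b(R)$. Then $R'=P'/b'(R)$ lies in $k(R)$ and has smaller degree than $R$. Hence $R'$ is constant. ∎

A derivation is *locally nilpotent* if each element is killed by one of its powers. We use the following result.

**Transitivity theorem** (Daigle, 2003; 2004, 2.7.2). *The kernel of every nonzero locally nilpotent derivation of $\mathbb R[z_1,z_2,s]/(z_1z_2-f(s))$ is $\mathbb R[z_1\circ\sigma]$ for some $\sigma\in G_f$.*

**Sufficiency.** Let $p$ be a Danielewski density. For $x\ne0$, the function $v=c(s\circ\iota)/x$ satisfies $v_y=p$. Since $p$ is continuous, this formula also shows that $p$ is analytic across $x=0$.

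Substituting $z_2=f(s)/z_1$ in $z_1\circ\sigma$ expresses $y$ as a polynomial in $v$, of degree at most some $K$. Thus $(p^{-1}\partial_y)^{K+1}y=0$ for $x\ne0$, and by continuity everywhere. Proposition 1 gives the forward representation. Replacing $\iota$ by $\sigma\circ\iota$ and $\sigma$ by $\sigma^{-1}$ gives the reverse one.

**Necessity.** Use $\tilde h(X)$ and $h(Y)$ as the variables. Then $y=P_x(v)$ and $x=\tilde P_y(w)$, with

$$p=1/P_x'(v)=1/\tilde P_y'(w). \tag{3}$$

Call a function *Nash* if it is analytic and algebraic. By (3), every slice of $p$ is Nash, and it satisfies a polynomial equation of bounded degree.

**Step 1: $p$ is Nash.** We adapt the classical argument for separately algebraic functions (Bochner and Martin, 1948). For each $x$, the functions $y\mapsto y^ip(x,y)^j$, with $0\le i,j\le K$, are linearly dependent. Choose $x_0$ where their span has the largest dimension $d$. Choose $d$ of them, and points $y_1,\dots,y_d$, with nonzero evaluation determinant at $x_0$.

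For $x$ near $x_0$, these $d$ functions remain a basis of the span. Cramer's rule expresses any other monomial in this basis. The coefficients are rational in the functions $p(x,y_l)$, and hence Nash in $x$. We obtain a nontrivial equation $E(x,y,p)=0$, polynomial in $(y,p)$ with Nash coefficients.

Replace $E$ by its last $p$-derivative that still vanishes identically on the graph. At some point the next derivative is nonzero. By continuity and the implicit function theorem, $p$ is Nash on a small rectangle $I_0\times J_0$.

Normalize $v(x,y_0)=0$ for some $y_0\in J_0$. The coefficients of $P_x$ are the values of $(p^{-1}\partial_y)^ky/k!$ at $(x,y_0)$, so they are Nash on $I_0$. By (3) and the implicit function theorem, $p$ is Nash on $I_0\times J$. The same argument for $\tilde P_y$ extends this to $I\times J$.

**Step 2: equal degrees.** Let $F=\mathbb R(x,y,p)$, a field of meromorphic functions closed under differentiation. Let $D=p^{-1}\partial_y$, and take $K$ maximal with $D^Ky\ne0$. We may choose $v=D^{K-1}y/D^Ky\in F$, since $Dv=1$.

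Let $k_1$ be the kernel of $D$ in $F$. Then $y\in k_1[v]$, and (3) gives $F=k_1(v)$. Counting transcendence degrees shows that $k_1$ is finite over $\mathbb R(x)$. Likewise $F=k_2(w)$ and $x\in k_2[w]$, with $k_2$ finite over $\mathbb R(y)$.

The integral closure $B$ of $\mathbb R[y]$ in $k_2$ lies in the normal ring $k_1[v]$. Fixing $x$ at a general point of $I$ gives a homomorphism $B\to\mathbb R[v]$. It is injective because $y$ remains nonconstant. Lemma 6(i) gives $k_2=\mathbb R(\hat y)$ and $y=\beta(\hat y)$ for a polynomial $\beta$. In particular, $\hat y\in B\subset k_1[v]$.

A meromorphic function that is integral over $\mathbb R[x,y]$ is analytic, because rings of analytic germs are integrally closed. Hence $\hat y$ is an analytic function of $y$, and $\beta'(\hat y)\hat y'=1$ makes it strictly monotone.

Define $\hat x$ in the same way, and use $(\hat x,\hat y)$ as the variables. The field $F$ is unchanged. After rescaling the primitives and dropping the hats,

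$$F=\mathbb R(x)(v)=\mathbb R(y)(w),\qquad y\in\mathbb R(x)[v],\qquad x\in\mathbb R(y)[w].$$

Both polynomials have degree $N=[F:\mathbb R(x,y)]$, and $N\le\min(K,L)$. These degree bounds hold on every slice, since $(p^{-1}\partial_y)^{N+1}y$ and $(p^{-1}\partial_x)^{N+1}x$ vanish identically. Starting from the two least degrees proves that they are equal.

If $N=1$, then $p$ is constant by (3). In this case take $f(s)=s$, $\iota=(x,y,xy)$, and $\sigma$ the exchange. From now on, assume $N\ge2$.

**Step 3: a basis of small degree.** Let $A$ be the integral closure of $\mathbb R[x,y]$ in $F$. Inverting the nonzero polynomials in $x$ turns $A$ into $\mathbb R(x)[v]$, and similarly for $y$. Considering characteristic polynomials gives

$$A=\mathbb R(x)[v]\cap\mathbb R(y)[w]. \tag{4}$$

We claim that $A$ has an $\mathbb R[x,y]$-basis whose elements have degree less than $N$ in both $v$ and $w$.

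Let $\varphi:\bar S\to\mathbb P^1\times\mathbb P^1$ be the normalization in $F$. It is finite, and it is flat because normal surfaces are Cohen–Macaulay. The trace gives $\varphi_*\mathcal O=\mathcal O\oplus\mathcal T$ for a vector bundle $\mathcal T$. The generic line of either ruling has preimage $\mathbb P^1$. Hence $\mathcal T$ has no cohomology on that line, and restricts to $\mathcal O(-1)^{N-1}$.

Since $\bar S$ is normal and rational, $H^1(\bar S,\mathcal O)=0$. By the Leray sequence, the torsion sheaf $R^1\mathrm{pr}_{1*}\mathcal T$ has no sections, so it vanishes. On every fibre of $\mathrm{pr}_1$, the bundle $\mathcal T$ therefore has $H^1=0$ and Euler characteristic zero. It thus restricts to $\mathcal O(-1)^{N-1}$ on every fibre, and $\mathcal T(0,1)$ is pulled back from the first factor. Restricting to the other ruling gives

$$\mathcal T\cong\mathcal O(-1,-1)^{N-1}.$$

So $A$ has a basis consisting of $1$ and $N-1$ sections $e$ of $\varphi^*\mathcal O(1,1)$.

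The line $y=\infty$ has a single preimage, $v=\infty$, with function field $\mathbb R(x)$. On it, $e/y$ is integral over $\mathbb R[x]$ and $e/(xy)$ is integral over $\mathbb R[1/x]$. Hence $e/y$ restricts to $\lambda+\mu x$. Subtracting $(\lambda+\mu x)y$ from $e$ gives $\deg_v e<N$.

Now $e/(xy)$ vanishes above $(\infty,\infty)$. The same argument on $x=\infty$ therefore shows that $e/x$ restricts to a constant $\lambda'$. Subtracting $\lambda'x$ gives $\deg_w e<N$ and proves the claim.

**Step 4: leading terms.** Let $V$ be the real span of this basis. For nonzero $e\in V$, put $j=\deg_v e$ and $i=\deg_w e$. Let $\ell(e)\in\mathbb R(x)$ be the value of $e^N/y^j$ at $v=\infty$.

By normality, $e^N/y^j$ is regular above the chart $\{x\ne\infty,\ y\ne0\}$. Similarly, $e^N/(x^iy^j)$ is regular above $\{x\ne0,\ y\ne0\}$. Thus $\ell(e)$ is a nonzero polynomial of degree at most $i<N$.

If $e,e'\in V$ have the same $v$-degree, then $\ell(e)/\ell(e')$ is the $N$th power of the ratio of their leading coefficients. The degree bound forces this ratio to be constant. By elimination over $\mathbb R$, the space $V$ has a basis $e_0,\dots,e_{N-1}$ with $\deg_v e_j=j$.

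The ratio $\ell(e_j)/\ell(e_1)^j$ is also an $N$th power. A complex point of multiplicity $m$ in $\ell(e_1)$ therefore has multiplicity $jm \bmod N$ in $\ell(e_j)$. Each root of $\ell(e_1)$ contributes $N$ to

$$\deg\ell(e_1)+\deg\ell(e_{N-1})<2N.$$

There is thus at most one root, and it is real. After translating $x$, we have $\ell(e_1)\propto x^m$ with $0\le m<N$.

Set $s=e_1$ and $\eta=m/N$. As polynomials in $s$, and up to real factors, $e_j$ has leading term $x^{-\lfloor j\eta\rfloor}s^j$ and $y$ has leading term $x^{-m}s^N$. The $\mathbb R[x]$-basis $\{y^ke_j\}$ of $A$ therefore has leading terms

$$x^{-\lfloor i\eta\rfloor}s^i,\qquad i=0,1,2,\dots \tag{5}$$

**Step 5: the equation of the surface.** Consider the pairing $\langle e,e'\rangle=\operatorname{Tr}_{F/\mathbb R(x,y)}(pee')$, and write $y=P(v)$. For a polynomial $g$ of degree less than $N$, Euler's formula states that $\operatorname{Tr}(g(v)/P'(v))$ is the coefficient of $v^{N-1}$ in $g$, divided by the leading coefficient of $P$.

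By (3), the pairing is therefore perfect on $\mathbb R(x)[v]$ over $\mathbb R(x)[y]$. It is also perfect on $\mathbb R(y)[w]$ over $\mathbb R(y)[x]$. The Gram matrix of the $e_j$ consequently has entries in $\mathbb R[x,y]$, and its determinant lies in $\mathbb R(x)^*\cap\mathbb R(y)^*=\mathbb R^*$.

The entries with $i+j<N-1$ vanish. Hence all antidiagonal entries are nonzero constants. Writing $\lambda(x)=\partial s/\partial v$, Euler's formula gives

$$\langle e_j,e_{N-1-j}\rangle\ \propto\ x^{\,m-\lfloor j\eta\rfloor-\lfloor(N-1-j)\eta\rfloor}/\lambda(x). \tag{6}$$

Suppose that $\eta=0$. Then $\lambda$ is constant, and (5) gives $A=\mathbb R[x,s]$. This is the coordinate ring of $S_f$ for $f=\mathrm{id}$, with coordinates $(x,s,xs)$.

Suppose that $\eta>0$. Taking $j=0$ in (6) gives $\lambda\propto x$. The other values of $j$ give

$$\{j\eta\}+\{(N-1-j)\eta\}=1-\eta,$$

where braces denote fractional parts. If $n$ is the reduced denominator of $\eta$, some $j<N$ has $\{j\eta\}=1-1/n$. Hence $\eta=1/n$.

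Choose $z_2\in A$ with leading term $s^n/x$. By (5), the elements $s^jz_2^k$ with $j<n$ form an $\mathbb R[x]$-basis of $A$. In particular, $xz_2-s^n\in\mathbb R[x,s]$, since it has degree less than $n$. Subtracting a suitable element of $\mathbb R[x,s]$ from $z_2$ gives $xz_2=f(s)$ with $\deg f=n$. This relation is irreducible and $A$ has dimension two, so $A$ is the coordinate ring of $S_f$.

In both cases the generators are analytic, and they define $\iota$ with $z_1\circ\iota=x$. Moreover,

$$p\,dx\wedge dy=dx\wedge dv=dx\wedge ds/\lambda,$$

which is a constant multiple of $\iota^*\omega$.

**Step 6: the second coordinate.** By (2), the bracket $[e,e']=(e_xe'_y-e_ye'_x)/p$ is the ordinary Jacobian in the coordinates $(x,v)$, and also in $(w,y)$. It preserves both rings in (4), and hence preserves $A$.

Thus $[y,\cdot]=-\partial/\partial w$ is a nonzero locally nilpotent derivation of $A$. Its kernel is $A\cap\mathbb R(y)=\mathbb R[y]$. By the transitivity theorem, $y=z_1\circ\sigma\circ\iota$ after an affine change of $y$. ∎

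### A.3 Proof of Theorem 3

*Part (a).* Let $\mathcal P$ be the set of restrictions in the theorem, and assume that it is nonempty. A *representation* of $\nu\in\mathcal P$ consists of an infinite set $\mathcal Y\subset J$, a function $h$ on $I$, and polynomials $P_y$ of a common positive degree such that

$$h=P_y(w_y),\qquad w_y'=\nu\,r(y\mid\cdot),\qquad y\in\mathcal Y .$$

We allow $h$ and $P_y$ to be complex. By the argument of Proposition 1, every infinite subset of $J$ contains the index set of a representation.

For $y\ne y'$, nondegeneracy implies that $\rho=r(y\mid\cdot)/r(y'\mid\cdot)=dw_y/dw_{y'}$ has nonvanishing derivative. Each $w_y$ is a Nash function of the real transformation $\tilde h$, and so is $\rho$. Fix one such ratio $\rho$ as a coordinate on $I$. For every $\nu\in\mathcal P$, the functions $h$ and $w_y$ are then analytic and algebraic in this coordinate. We may therefore work in an algebraic closure of $\mathbb C(\rho)$.

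Fix $\nu_0\in\mathcal P$ and a representation $(\mathcal Y_0,h,P_y)$ of least degree $N$, with $\mathcal Y_0$ countable. The ratios $dw_y/dw_{y'}$ are nonconstant, so $N\ge2$.

Given another $\nu\in\mathcal P$, choose a representation $(\mathcal Y_1,H,\tilde P_y)$ of least degree subject to $\mathcal Y_1\subset\mathcal Y_0$. Denote its primitives by $\tilde w_y$.

**Step 1: irreducibility.** *For any finite extension $E$ of $\mathbb C(h)$, the polynomial $P_y(T)-h$ is irreducible over $E$ for all but finitely many $y\in\mathcal Y_0$. The same holds for $\tilde P_y(T)-H$ over finite extensions of $\mathbb C(H)$, with $y\in\mathcal Y_1$.*

We may assume that $E$ is Galois. Reducibility then means that $\mathbb C(w_y)\cap E\ne\mathbb C(h)$. If this happens infinitely often, then infinitely many $y$ give the same intersection $E'$.

By Lemma 6(i), $E'$ has a generator that is polynomial in $w_y$ and in which $h$ is polynomial. Two such generators have the same unique pole, so they differ by an affine map. One generator therefore works for all these $y$. It gives a representation of smaller degree, which is a contradiction. The proof for $H$ is the same.

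**Step 2: comparing branches.** Put $\psi=(\nu/\nu_0)\,dh/dH$ and $E=\mathbb C(h,H,\psi)$. Then

$$1/\tilde P_y'(\tilde w_y)=\psi/P_y'(w_y),$$

so Lemma 6(ii) gives $E(w_y)=E(\tilde w_y)$.

Discard from $\mathcal Y_1$ the finitely many exceptions in Step 1. The two degrees are then equal. Conjugation over $E$ pairs the roots $w_i$ of $P_y-h$ with the roots $\tilde w_i$ of $\tilde P_y-H$ so that

$$1/\tilde P_y'(\tilde w_i)=\psi/P_y'(w_i),\qquad i=1,\dots,N. \tag{7}$$

Let $\Delta_y(z)$ be the product of the values of $P_y'$ at the roots of $P_y-z$. It is a polynomial of degree $N-1$ whose zeros are the critical values of $P_y$. Define $\tilde\Delta_y$ similarly. Multiplying the equations (7) gives

$$\psi^N=\Delta_y(h)/\tilde\Delta_y(H). \tag{8}$$

**Step 3: the residue map.** Call $P$ a *pure power* if $P=z_0+c(T-T_0)^N$. Near a noncritical value $z$, order the roots $w_i(z)$ of $P-z$ and define

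$$\mu_P(z)=[\,1/P'(w_1(z)):\dots:1/P'(w_N(z))\,]\in\mathbb P^{N-1}.$$

This map is constant for pure powers. We claim that otherwise it is an immersion at every noncritical value. This is related to the use of residues as local coordinates (Gendron and Tahar, 2022), and it has a short direct proof.

Write $p_i=1/P'(w_i)=dw_i/dz$, and suppose that $dp_i/dz=\lambda p_i$ for all $i$ at some $z$. Let $G=P-z$, and define $S$ by $S/G=\sum_i p_i^2/(T-w_i)$. Differentiating $1/G=\sum_i p_i/(T-w_i)$ with respect to $z$ gives

$$SG'-S'G=1-\lambda G .$$

Here $S\ne0$ and $\deg S<N$, so the left side has degree $\deg S+N-1\ge1$. Hence $\lambda\ne0$ and $S=c(T-T_0)$ with $c\neq0$.

Expand $G=\sum_k G_k(T-T_0)^k$. The equation gives $(ck-c+\lambda)G_k=0$ for $k\ge1$. Only $k=N$ can survive, so $P$ is a pure power. This proves the claim.

By (7), it follows that $P_y$ is a pure power if and only if $\tilde P_y$ is.

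**Step 4: pure powers.** Suppose that $P_y$ and $P_{y'}$ are pure powers for two distinct $y,y'\in\mathcal Y_1$. Their critical values $z_y,z_{y'}$ differ, since $dw_y/dw_{y'}$ is nonconstant. Equation (8) gives

$$\frac{H-\tilde z_y}{H-\tilde z_{y'}}=\text{const}\cdot\frac{h-z_y}{h-z_{y'}} .$$

Thus $H$ is a Möbius function of $h$ that sends $z_y$ to $\tilde z_y$.

If this function is affine, then (8) gives $\nu\propto\nu_0$. Otherwise $H=1/(h-z_*)$ up to an affine map, and (8) gives

$$(\nu/\nu_0)^N\propto(h-z_*)^{-N-1}.$$

Positivity forces $h-z_*$ to have constant argument. So $h(I)$ lies on a real line in $\mathbb C$, and $z_*$ lies on the same line. This line is determined by $h$. Let $t(x)$ and $\theta$ be the real affine coordinates of $h(x)$ and $z_*$ on it. Then $\nu$ belongs to the family in the theorem.

**Step 5: the remaining cases are countable.** Otherwise, infinitely many $P_y$ with $y\in\mathcal Y_1$ are not pure powers. Let $\mathcal Z$ be the finite set of finite values taken by $H$ at places of $E$ that are ramified over $\mathbb C(H)$ or are poles of $h$.

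For $z\in\mathcal Z$ and $2\le e\le N$, the polynomial $\tilde P_y-z$ is an $e$th power for only finitely many $y$. This follows from Step 1 applied to $\mathbb C((H-z)^{1/e})$. Fix $y$ outside these exceptions, with $P_y$ not a pure power.

Let $\tilde\Gamma$ be the normalization of the projective curve traced by $\mu_{P_y}$ under all orderings of the roots. Let $\Gamma$ be its quotient by permutations of the coordinates. By (7), $\tilde P_y$ gives the same curves. We obtain nonconstant maps

$$\tau,\tilde\tau:\mathbb P^1\to\Gamma,\qquad \tau(h)=\tilde\tau(H).$$

Let $\Sigma\subset\Gamma$ consist of:

- the branch points of $\tilde\Gamma\to\Gamma$;
- the points over vectors that have a zero coordinate, or that list the $N$th roots of unity;
- the images under $\tau$ of the critical values of $P_y$.

This set is finite and depends only on $P_y$.

We check that $\tilde\tau$ maps infinity and every critical value $z$ of $\tilde P_y$ into $\Sigma$. At infinity, the residue vector tends to the list of roots of unity. Near a root of $\tilde P_y-z$ of multiplicity $e_i$, the corresponding residue at a nearby value $z'$ has order $(z'-z)^{1/e_i-1}$. If the $e_i$ are unequal, the limiting projective vector has a zero coordinate.

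If all $e_i$ equal some $e>1$, then $z\notin\mathcal Z$. A place of $E$ with $H=z$ is then unramified over $\mathbb C(H)$, so it ramifies in $E(\tilde w_y)=E(w_y)$. The value of $h$ there is finite, and must be a critical value of $P_y$. Again $\tilde\tau(z)\in\Sigma$.

By Step 3, $\tilde\tau$ is therefore unramified over $\Gamma\setminus\Sigma$. This curve has finitely generated fundamental group, so it has only countably many finite covers.

For each cover, the coordinate on it is determined up to an affine map by its pole, which lies in the finite set $\tilde\tau^{-1}(\Sigma)$. Only finitely many algebraic functions $H$ solve $\tilde\tau(H)=\tau(h)$. The zeros of $\tilde\Delta_y$ also lie in $\tilde\tau^{-1}(\Sigma)$. By (8), the density $\nu=\nu_0\psi\,dH/dh$ is thus determined up to a constant factor and finitely many choices. Since $y$ ranges over the countable set $\mathcal Y_0$, part (a) follows.

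*Part (b).* A density proportional to $(A+Bs)^{-1/2}$ on an interval has a quantile function of degree at most two. This gives the forward representation. The mechanism is nondegenerate because

$$\partial_x\partial_y\log r=\tfrac12(1+x+y)^{-2}>0.$$

Under the increasing substitution $s=x/(1+\theta x)$,

$$(1+\theta x)^{-3/2}(1+x+y)^{-1/2}\,dx=\bigl((1+y)(1-\theta s)+s\bigr)^{-1/2}\,ds .$$

The expression in parentheses is affine in $s$, which gives the reverse representation. Different values of $\theta$ give cause densities that are not proportional on any interval. ∎

### A.4 Proof of Theorem 4

Write $c(x)=\cos(\pi x/\delta)$. The forward representation follows as in Theorem 3(b). Also

$$\partial_x\partial_y\log r=\tfrac12c'(x)\,(2+c(x)+y)^{-2},$$

which is nonzero outside $\delta\mathbb Z$.

On the $j$th cell, the joint density is proportional to $m_j|c'(x)|(2+c(x)+y)^{-1/2}$. The function $c$ maps each open cell bijectively onto $(-1,1)$. Hence the cell has probability $m_j$, and the cell index is independent of $(c(X),Y)$. This pair has density proportional to $(2+c+y)^{-1/2}$.

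Given $Y=y$, the quantile function of $(1+c(X))/2$ is quadratic, with endpoint values $0$ and $1$. It therefore equals $t+b(y)t(1-t)$ for some function $b$. The quantile function of $(1-c(X))/2$ is then $t-b(y)t(1-t)$.

Define the continuous, strictly increasing transformation

$$\tilde h(x)=\tfrac12\int_0^x|c'(x')|\,dx'.$$

On the $j$th cell, it equals $j+(1-(-1)^jc(x))/2$. Write each $u\in(0,1)$ as $u=\sum_{i<j}m_i+m_jt$ with $0\le t<1$, and set

$$\tilde q_1(u)=j+t,\qquad \tilde q_2(u)=(-1)^{j+1}t(1-t).$$

These functions are continuous, and

$$\tilde h\bigl(Q_{X\mid Y=y}(u)\bigr)=\tilde q_1(u)+b(y)\,\tilde q_2(u).$$

The right side is continuous and strictly increasing in $u$. This is a reverse LRQS representation with $L=2$, and it is analytic within each cell. ∎
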